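\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\lf}[1]{\langle #1\rangle}
\newcommand{\step}[1]{\par\noindent\underline{\textit{#1}}.}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\abs}{abs}
\DeclareMathOperator{\dz}{dz}
\DeclareMathOperator{\re}{Re}

\title{Necessary and Sufficient LMI Conditions for the Stability of a Class of Discontinuous Discrete-Time Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study global exponential stability of a discrete-time linear system in feedback with set-valued step nonlinearities. Ferrante and Valmorbida gave sufficient conditions in the form of linear matrix inequalities (LMIs). We show that their approach becomes exact if one adds virtual ramp functions, which do not act on the plant, and appends the triangle inequality between ramps to the sign constraints. After a normalization of the thresholds that entails no loss of generality, the origin is globally exponentially stable if and only if the plant matrix is Schur and a single one-step LMI is feasible for some member of an explicit sequence of sets of virtual ramps. The multipliers remain of degree two, and no regions are enumerated. For fixed dimensions and fixed bounds on the data, the required size is polynomial in the inverse of a robustness margin. The triangle inequality cannot be omitted. In a second-order example, two virtual ramps certify every positive gain, whereas without it no set of virtual ramps certifies any gain of two or more.
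\end{abstract}

\begin{IEEEkeywords}
Nonlinear systems, converse Lyapunov theorems, quantized control, LMIs.
\end{IEEEkeywords}

\section{Introduction}
\subsection{Motivation and background}
\IEEEPARstart{R}{elays}, ternary controllers and finite-level quantizers make a linear feedback loop discontinuous, and sector bounds describe them poorly. A finer description, which goes back to \cite{PG} for saturations, uses the linear and quadratic constraints arising from optimality conditions. Ferrante and Valmorbida \cite{FV} developed it for step nonlinearities. Their Lyapunov function is a quadratic form in the state, the steps, and the ramps of the switching signals. Their main result \cite[Theorem~3]{FV} is a set of LMIs sufficient for global exponential stability.

Related sufficient conditions exist for piecewise affine systems written with ramps \cite{GVG}, for complementarity systems \cite{CPS,AFMP}, and for loops with ReLU activations \cite{NHDS}. In \cite{RL}, mixed-integer programming is used to search for extended quadratic Lyapunov functions without relaxation, although the existence of such a function is still only sufficient. Sum-of-squares conditions of higher degree are given in \cite{Korda}. Conservatism can be removed by other means, such as finite-step converse theorems \cite{GGLW} and convergent symbolic models \cite{ML,PD}. For piecewise affine dynamics, these lead to an enumeration of regions or switching sequences, which the description in \cite{FV} avoids. To our knowledge, it has not been determined whether one-step conditions with degree-two multipliers can be exact for this class, or which constraints they would need.

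\subsection{Contributions and Outline of the Paper}
We consider the system of \cite{FV}:
\begin{equation}\label{eq:sys}
x^+\in Ax+B\mathbf{S}(Kx+d),
\end{equation}
where $x\in\R^n$, $d\in\R^m$, and the input levels are absorbed in $B$. The mapping $\mathbf S$ acts componentwise, with value $\{0\}$ at a negative argument, $\{1\}$ at a positive argument, and $[0,1]$ at zero. The contributions are as follows.
\begin{itemize}
\item Section~\ref{sec:setting} normalizes the thresholds to $d<0$. It then extends the description of \cite{FV} with virtual ramps and triangle inequalities.
\item Section~\ref{sec:stab} proves that the resulting LMI, together with Schur stability of $A$, is necessary and sufficient (Theorem~\ref{thm:main}). The virtual ramps come from an explicit nested sequence of sets. For fixed dimensions and bounds on the data, their number is polynomial in the inverse of a robustness margin. Corollary~\ref{cor:bin} gives the same result when $[0,1]$ is replaced by $\{0,1\}$.
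\item Section~\ref{sec:ex} shows that the triangle inequalities are indispensable, and that the gain in certified stability range over \cite{FV} can be infinite.
\end{itemize}
The key step is Lemma~\ref{lem:prod}. It shows that triangle inequalities force piecewise linear approximations of complex exponentials to multiply almost as exponentials do. The rest of the proof uses classical tools: Fej\'er means and Herglotz's Toeplitz matrices \cite{Katz}, approximation by ridge functions \cite{Pinkus}, and the available storage of \cite{Willems}. Products of sign constraints are used as in \cite{FV,SA}.

\subsection{Notation}
We write $|\cdot|$, $|\cdot|_1$, $|\cdot|_\infty$ for the usual norms and $K_i$ for the $i$th row of $K$. Vector inequalities are componentwise. We set $p\coloneqq n+m$, $z\coloneqq(x,s)\in\R^p$, $u\coloneqq Kx+d$, and $\sigma\coloneqq\sum_is_i$. The vector $z^{[l]}$ is $z$ with its last $p-l$ entries set to zero. For $v\in\R$,
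\begin{gather*}
r(v)\coloneqq\max\{v,0\},\qquad \abs(v)\coloneqq|v|,\\
\dz_R(v)\coloneqq r(|v|-R),\qquad \gamma_\rho(v)\coloneqq\min\{1,|v|/\rho\}.
\end{gather*}
A function $\phi(v)=\alpha+\beta v+\sum_jc_jr(v-\tau_j)$ with finitely many distinct knots $\tau_j$ is called \emph{piecewise linear} (PL). The number $\Var\phi\coloneqq|\beta|+\sum_j|c_j|$ bounds its Lipschitz constant. Given $\tau_1<\dots<\tau_J$, the \emph{hat function} $h_j$ is the PL function with these knots that equals $1$ at $\tau_j$, vanishes at the other knots, and is constant on each unbounded piece. Thus $\sum_jh_j=1$.

\section{Problem setting and Key results}\label{sec:setting}
\subsection{Modeling and structural properties}
A solution of \eqref{eq:sys} is a sequence $(x_k,s_k)$ with $s_k\in\mathbf S(Kx_k+d)$ and $x_{k+1}=Ax_k+Bs_k$. The origin is \emph{globally exponentially stable} (GES) if there are $\kappa_0,\lambda>0$ such that $|x_k|\le\kappa_0e^{-\lambda k}|x_0|$ along all solutions.

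Delete the inputs whose column $B_i$ is zero. GES requires $B\mathbf S(d)=\{0\}$, and hence $d_i\neq0$ for all $i$. When $B\mathbf S(d)=\{0\}$, replacing $(s_i,B_i,K_i,d_i)$ by $(1-s_i,-B_i,-K_i,-d_i)$ for every $i$ with $d_i>0$ leaves the dynamics unchanged. We therefore assume throughout, without loss of generality, that
\[d<0.\]
Then $x^+=Ax$ near the origin, so GES also requires $A$ to be Schur. For Schur $A$, we measure the data by $\kappa\ge1$ and $\mu\in(0,1)$ such that
\begin{equation}\label{eq:data}
\|A^j\|\le\kappa\mu^j\ \ (j\ge0),\qquad \|B\|,\ \|K\|,\ |d|,\ |d_i|^{-1}\le\kappa.
\end{equation}

\begin{definition}
System \eqref{eq:sys} has \emph{margin} $\varepsilon>0$ if $s_k=0$ for all $k$ along every periodic solution of
\begin{equation}\label{eq:pert}
x_{k+1}=Ax_k+Bs_k,\qquad s_k\in\mathbf S(Kx_k+d+e_k),
\end{equation}
with $|e_k|_\infty\le\varepsilon$.
\end{definition}
For instance, this holds if $\varepsilon<\min_i|d_i|$ and all solutions of \eqref{eq:pert} converge to zero.

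\begin{proposition}\label{prop:margin}
If the origin is GES, then \eqref{eq:sys} has a positive margin.
\end{proposition}
\begin{proof}
Otherwise, take periodic solutions of \eqref{eq:pert} with $\varepsilon\to0$, extended to $k\in\Z$ and shifted so that $s_0\ne0$. They are uniformly bounded because $A$ is Schur. The graph of $\mathbf S$ is closed, so a subsequence converges pointwise to a bounded solution of \eqref{eq:sys} on $\Z$. This solution has $K_ix_0\ge|d_i|$ for some $i$. However, $|x_0|\le\kappa_0e^{-\lambda k}|x_{-k}|\to0$, a contradiction.
\end{proof}

In the estimates, $C$ denotes constants depending only on $(n,m,\kappa,\mu)$, and $\nu$ is an integer larger than such a constant. A quantity is \emph{polynomial} if it is at most $\nu^c$, where $c$ depends only on $(n,m)$. Constants may also depend on these exponents.

\subsection{Characterization of the mapping $\mathbf S$ via quadratic constraints}\label{sec:QC}
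Let $\cA$ be a finite set of affine functions of $z$, called \emph{virtual channels}. Let $s'$ stand for the next input. For a function $a$ of $z$, write $a^+\coloneqq a(Ax+Bs,s')$. Let $\cB$ be the set of all real multiples of $1$, $a$ and $a^+$, where $a$ ranges over $\cA$ and the functions $u_i$, $s_i$, $1-s_i$. It is a finite union of lines in the space of affine functions of $(x,s,s')$.

To each $a\in\cB$ we attach a quantity $\lf a$ that stands for $r(a)$. If $a$ is one of $1,s_i,1-s_i,s_i',1-s_i'$, set $\lf a\coloneqq a$. On every other line of $\cB$, choose a generator $a$ and let $\lf a$ be a new scalar variable. Extend the definition by
\begin{equation}\label{eq:conv}
\lf{\alpha a}=\alpha\lf a\quad(\alpha\ge0),\qquad\lf{-a}=\lf a-a.
\end{equation}
Let $\theta$ collect $1,x,s,s'$ and the new variables. Along any solution, with $\lf a=r(a)$, we have
\begin{subequations}\label{eq:rows}
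\begin{align}
\lf a&\ge0&&(a\in\cB),\label{eq:sign}\\
\lf a+\lf b-\lf{a+b}&\ge0&&(a,b,a+b\in\cB).\label{eq:tri}
\end{align}
\end{subequations}
The following products also vanish:
\begin{equation}\label{eq:compl}
\begin{gathered}
\lf{-u_i}s_i,\quad\lf{u_i}(1-s_i),\quad\lf{-u_i^+}s_i',\quad\lf{u_i^+}(1-s_i'),\\
\lf a\lf{-a}\quad(a\in\cB).
\end{gathered}
\end{equation}
The first line of \eqref{eq:compl} is from \cite{FV}, and the second is the ramp identity used in \cite{GVG}.

Since $r(v)=(v+|v|)/2$, \eqref{eq:tri} is the triangle inequality. If $a$ and $b$ are proportional, it follows from \eqref{eq:sign}. Otherwise, it is determined up to a positive factor by the three lines involved. Hence \eqref{eq:rows} reads $F\theta\ge0$ for a matrix $F$ with $O((m+|\cA|)^3)$ rows.

We use two orders. For affine functions of $\theta$, $\ell\le_1\ell'$ means that $\ell'-\ell$ is a nonnegative combination of entries of $F\theta$. For quadratic functions, $f\le_2f'$ means that $f'-f$ is a sum of
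\begin{itemize}
\item squares of affine functions,
\item a nonnegative combination of products of two entries of $F\theta$, and
\item a linear combination of the products \eqref{eq:compl}.
\end{itemize}
The relation $\le_1$ implies $\le_2$, because $\lf1=1$. Moreover, $0\le_1\ell$ and $0\le_1\ell'$ imply $0\le_2\ell\ell'$. Both relations persist when $\cA$ is enlarged.

For a PL function $\phi$, let $\phi\lf a$ be obtained from $\phi(a)$ by replacing each $r(a-\tau_j)$ with $\lf{a-\tau_j}$. This operation is linear in $\phi$. By \eqref{eq:conv}, it is compatible with affine changes of the argument of $\phi$.

\begin{lemma}\label{lem:basic}
Let $\phi,\psi$ be PL, and suppose that $\cB$ contains the arguments of all ramps below.
\begin{itemize}
\item[(i)] If $\phi\ge0$ on $\R$, then $0\le_1\phi\lf a$.
\item[(ii)] $\pm(\phi\lf a-\phi\lf b)\le_1(\Var\phi)\abs\lf{a-b}$.
\item[(iii)] If $\phi,\psi\ge0$ vanish on $[\tau,\infty)$ and $(-\infty,\tau]$, respectively, then $\phi\lf a\psi\lf a\le_20$.
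\item[(iv)] $\dz_R\lf a\le_2a^2/R$ for $R>0$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) A nonnegative $\phi$ is a nonnegative combination of $1$, $r(\tau_1-v)$, $r(v-\tau_J)$ and hat functions. An interior hat function is a positive multiple of
\[\alpha r(v-\tau_{j-1})+(1-\alpha)r(v-\tau_{j+1})-r(v-\tau_j),\]
where $\tau_j=\alpha\tau_{j-1}+(1-\alpha)\tau_{j+1}$. This gives a row \eqref{eq:tri}. So do the two outer hat functions, with $b$ a negative constant.

(ii) Use $\pm(a-b)\le_1\abs\lf{a-b}$ and, at each knot, $\lf{a-\tau}-\lf{b-\tau}\le_1\lf{a-b}$.

(iii) By (i), the two factors are bounded by multiples of $\lf{\tau-a}$ and $\lf{a-\tau}$. The product of these is in \eqref{eq:compl}.

(iv) With $\ell=\lf{a-R}$,
\[a^2-2R\ell=(a-\ell)^2+\ell^2-2\ell\lf{R-a}.\]
Thus $\ell\le_2a^2/(2R)$. Add the same bound for $-a$.
\end{proof}

When the channels $K_ix$ belong to $\cB$, set $\chi_i\coloneqq(\lf{K_ix}-\lf{u_i})/|d_i|$. Lemma~\ref{lem:basic}(i) and \eqref{eq:compl} give
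\begin{equation}\label{eq:chi}
0\le_1\chi_i\le_11,\quad 1-\chi_i\le_1\frac{\lf{-u_i}}{|d_i|},\quad(1-\chi_i)s_i\le_20.
\end{equation}

\subsection{Preliminaries on difference inclusions}
The next result shows that, for \eqref{eq:sys}, a decrease condition alone suffices.

\begin{proposition}\label{prop:suff}
Let $A$ be Schur and let $V\colon\R^p\to\R$ be continuous. If $V(z_{k+1})-V(z_k)\le-|x_k|^2$ along all solutions, then the origin is GES.
\end{proposition}
\begin{proof}
Choose a norm and $\bar\mu\in(0,1)$ with $\|Ax\|\le\bar\mu\|x\|$, and let $b\coloneqq\max_{s\in[0,1]^m}\|Bs\|/(1-\bar\mu)$. The set $\Omega\coloneqq\{\|x\|\le b+1\}$ is invariant. So is a small ball $\{\|x\|\le\delta\}$ on which $s=0$. Since $V$ is bounded on $\Omega\times[0,1]^m$, all solutions from $\Omega$ reach this ball within a common time $T$.

If $\|x_0\|\le\delta$, then $\|x_k\|\le\bar\mu^k\|x_0\|$. Otherwise, let $J\ge0$ be the least integer with $\bar\mu^J\|x_0\|\le1$. Then $x_J\in\Omega$, so $s_k=0$ for $k\ge J+T$. Hence, for all $k$,
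\[\|x_k\|\le\bar\mu^k\|x_0\|+b\bar\mu^{k-J-T}.\]
Finally, $\bar\mu^{-J}\le\max\{1/\delta,1/\bar\mu\}\|x_0\|$.
\end{proof}

For the converse, let $\varrho(a,b)\coloneqq r(a)+r(b)-r(a+b)$. It equals $\min\{|a|,|b|\}$ if $ab<0$, and zero otherwise. Define
\[\Pi(z)\coloneqq\sum_i\big[r(-s_i)+r(s_i-1)+\varrho(u_i,s_i)+\varrho(u_i,s_i-1)\big].\]
For every $z\in\R^p$ there is a pair $(\hat u,\hat s)$ with
\begin{equation}\label{eq:dist}
\hat s\in\mathbf S(\hat u),\qquad|u-\hat u|_1+|s-\hat s|_1\le\Pi(z).
\end{equation}
To find it, project each $s_i$ onto $[0,1]$. Then either move $u_i$ to zero or move $s_i$ to the value dictated by the sign of $u_i$, whichever is the shorter move.

\begin{lemma}\label{lem:conv}
Suppose that \eqref{eq:data} holds and that \eqref{eq:sys} has margin $1/\nu$. There are a polynomial $\Lambda_0$ and a $\Lambda_0$-Lipschitz function $W_0\colon\R^n\to[0,\Lambda_0]$ such that, for all $z\in\R^p$,
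\begin{equation}\label{eq:W0}
W_0(x)-W_0(Ax+Bs)\ge\sigma-|x|_1/\nu-\Lambda_0\Pi(z).
\end{equation}
\end{lemma}
\begin{proof}
Given $x$ and a finite sequence $z_0,z_1,\dots$ in $\R^p$, put $w_0\coloneqq x_0-x$ and $w_k\coloneqq x_k-Ax_{k-1}-Bs_{k-1}$. Set
\[\Delta_k\coloneqq|w_k|+\Pi(z_k),\qquad g_k\coloneqq\sigma_k-|x_k|_1/\nu-\Lambda_0\Delta_k.\]
Let $W_0(x)$ be the supremum of $\sum_kg_k$ over all such sequences, including the empty one. If it is finite, $W_0$ is nonnegative and $\Lambda_0$-Lipschitz. Prepending $z$ to a sequence gives \eqref{eq:W0}. It remains to bound $W_0$.

Let $(\hat u_k,\hat s_k)$ be given by \eqref{eq:dist}. Then
\[g_k\le|\hat s_k|_1-|x_k|_1/\nu-(\Lambda_0-1)\Delta_k.\]
For $\Lambda_0\ge1$, we get $g_k\le m$, and $g_k>0$ only if $\hat s_k\ne0$ and $|x_k|_1\le m\nu$. Call $k$ \emph{good} if $\Delta_k\le c_0/\nu$, where $c_0\in(0,1]$ is a small constant.

Suppose that a run of consecutive good indices contains $k<l$ with $g_k>0$ and $|x_k-x_l|\le c_0/\nu$. Repeat $(x_j,\hat u_j,\hat s_j)_{k\le j<l}$ periodically. The resulting sequence satisfies $|x_{j+1}-Ax_j-B\hat s_j|\le Cc_0/\nu$. By \eqref{eq:data}, the periodic response $\tilde x$ of the plant to $\hat s$ lies within $Cc_0/\nu$ of it. For small $c_0$ this gives $|K\tilde x_j+d-\hat u_j|_\infty\le1/\nu$. Since $\hat s_k\ne0$, this contradicts the margin.

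By a packing argument, each run of good indices therefore contains at most $H\coloneqq C\nu^{2n}$ indices with $g_k>0$. Take $\Lambda_0\coloneqq1+m(H+1)\nu/c_0$. Every index that is not good then has $g_k\le-mH$. Hence $W_0\le mH\le\Lambda_0$.
\end{proof}

\section{Stability Analysis}\label{sec:stab}
We use the Lyapunov function of \cite{FV}, with the virtual ramps appended:
\begin{equation}\label{eq:V}
V\coloneqq\xi^\top P\xi,\qquad\xi\coloneqq\big(1,x,s,(\lf{u_i})_i,(\lf a)_{a\in\cA}\big).
\end{equation}
Let $V^+$ be the same form at the next step, so that each $\lf a$ is replaced by $\lf{a^+}$. Define symmetric matrices by $\theta^\top\Xi(P)\theta=V^+-V$ and $\theta^\top X\theta=|x|^2$. Let $\theta^\top\Psi(\Gamma)\theta$ be the linear combination of the products \eqref{eq:compl} with coefficient vector $\Gamma$. The stability condition is
\begin{equation}\label{eq:LMI}
\Xi(P)+X+\Psi(\Gamma)+F^\top MF\preceq0.
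\end{equation}
The unknowns are a symmetric matrix $P$, a vector $\Gamma$, and a symmetric matrix $M$ with nonnegative entries. Feasibility means exactly that $|x|^2\le_2V-V^+$ for some $P$.

To specify the virtual channels, let
\begin{gather*}
\zeta(z)\coloneqq(x,s,Ax+Bs,Kx,d,1)\in\R^{2n+3m+1},\\
\Phi_0(z)\coloneqq z,\qquad\Phi_j(z)\coloneqq(A^{j-1}(Ax+Bs),0)\quad(j\ge1).
\end{gather*}
Let $\cA_N$ consist of the functions
\begin{equation}\label{eq:AN}
z\mapsto k^\top\zeta\big(\Phi_j(z^{[l]})\big),
\end{equation}
where $k$ is an integer vector with $|k|_\infty\le N$, $0\le j\le N$, and $1\le l\le p$. These sets are nested, and
\[|\cA_N|\le p(N+1)(2N+1)^{2n+3m+1}.\]

\begin{theorem}\label{thm:main}
Let $d<0$. The following statements are equivalent:
\begin{itemize}
\item[(i)] the origin of \eqref{eq:sys} is GES;
\item[(ii)] $A$ is Schur and \eqref{eq:LMI} is feasible for some finite $\cA$;
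\item[(iii)] $A$ is Schur and \eqref{eq:LMI} is feasible with $\cA=\cA_N$ for all sufficiently large $N$.
\end{itemize}
Moreover, there are $c=c(n,m)$ and $C_0=C_0(n,m,\kappa,\mu)$ with the following property. If \eqref{eq:data} holds and \eqref{eq:sys} has margin $\varepsilon\in(0,1]$, then \eqref{eq:LMI} is feasible with $\cA=\cA_N$ for all $N\ge C_0\varepsilon^{-c}$.
\end{theorem}

\begin{remark}\label{rem:FV}
The multipliers $\lambda_1,\lambda_2$ of \cite{FV} have entries $\lf{-u_i}$ and $\lf{u_i}$. The decrease condition (19b) of \cite[Theorem~3]{FV} uses only \eqref{eq:sign} and the first line of \eqref{eq:compl}. After scaling, it implies \eqref{eq:LMI} with $\cA=\emptyset$. The other two LMIs of that theorem bound $V$ above and below by multiples of $|x|^2$. Here they are replaced by the necessary condition that $A$ be Schur.
\end{remark}

The proof rests on three auxiliary results, in which \eqref{eq:data} is assumed. For a quadratic function $f$ of $\theta$, we write $f\lesssim\eta$ if
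\[f\le_2W-W^++\eta|x|^2\]
for some $W$ of the form \eqref{eq:V}. Such bounds can be added and multiplied by positive scalars. The aim is to show that $\sigma\lesssim\eta$ for a small $\eta$.

An affine function has \emph{polynomial height} if it equals $k^\top\zeta/q$, with $q$ and the entries of $k$ integers of polynomial size. Every channel used below has polynomial height, or is obtained from such a channel by the substitutions in \eqref{eq:AN} with $j\le C\log\nu$. Accordingly, all statements below refer to $\cA=\cA_N$, with $N$ a sufficiently large power of $\nu$ whose exponent depends only on $(n,m)$.

Let $\omega\coloneqq\sum_j\abs\lf{z_j}$. Applying \eqref{eq:tri} to the successive truncations $k^\top z^{[l]}$ gives
\begin{equation}\label{eq:chain}
\abs\lf{k^\top z}\le_1\sum_j|k_j|\abs\lf{z_j}\le_1|k|_\infty\omega.
\end{equation}
The first lemma shows that a bounded error vanishing at the origin can be absorbed at a logarithmic cost.

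\begin{lemma}\label{lem:cost}
\begin{itemize}
\item[(i)] Each of $\sigma$, $|z|^2$, $\omega$ and $\chi_i$ is $\lesssim C$.
\item[(ii)] If $y$ is a linear function of polynomial height and $1/\rho$ is a polynomial integer, then $\gamma_\rho\lf y\lesssim C\log\nu$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) We have $0\le_2s_iu_i$ and $s_i^2\le_2s_i$. Hence
\[|d_i|s_i\le_2s_iK_ix\le_2\tfrac12|d_i|s_i+(K_ix)^2/(2|d_i|).\]
This proves the bounds on $\sigma$ and $|z|^2$.

Choose a constant $L$ such that the induced $1$-norm of $A^L$ is at most $1/2$, and let $W\coloneqq\sum_{j=0}^{L-1}\sum_i\abs\lf{(A^jx)_i}$. Remove the inputs from $W^+$ one at a time by \eqref{eq:tri}. Telescoping and using \eqref{eq:chain}, we get
\[\tfrac12\sum_i\abs\lf{x_i}\le_1W-W^++C\sigma.\]
Thus $\omega\lesssim C$. Finally, $\chi_i\le_1\lf{K_ix}/|d_i|\le_1C\omega$.

(ii) Consider a difference $\ell=\gamma_\rho\lf{a+bs_i}-\gamma_\rho\lf a$ with $b\in\R$. By Lemma~\ref{lem:basic}, $\ell\le_11$ and $\ell\le_1(\Var\gamma_\rho)|b|s_i$. Hence \eqref{eq:chi} gives
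\begin{equation}\label{eq:gate}
\ell=\chi_i\ell+(1-\chi_i)\ell\le_2\chi_i.
\end{equation}
Write $y(x,0)=k^\top x$, and choose $L\le C\log\nu$ with $|k^\top A^L|_\infty\le\rho$. Let $W\coloneqq\sum_{j=0}^{L-1}\gamma_\rho\lf{k^\top A^jx}$. Remove the inputs from $\gamma_\rho\lf y$ and from $W^+$ by \eqref{eq:gate}. Telescoping yields
\[\gamma_\rho\lf y\le_2W-W^++\gamma_\rho\lf{k^\top A^Lx}+(L+1)\sum_i\chi_i.\]
By \eqref{eq:chain}, $\gamma_\rho\lf{k^\top A^Lx}\le_1\omega$, so (i) completes the proof.
\end{proof}

For an even integer $R\ge2$, put $\delta\coloneqq R^{-2}$. Let $E$ be the complex PL function that interpolates $e^{\mathrm iv}$ on $\delta\Z\cap[-R,R]$ and is constant on each side of $[-R,R]$. It is $1$-Lipschitz and satisfies
\begin{gather*}
|E|\le1,\qquad E(-v)=\overline{E(v)},\qquad|E-1|\le2\gamma_1,\\
\Var E\le2R+2,\qquad|E(v)-e^{\mathrm iv}|\le R^{-4}\quad(|v|\le R).
\end{gather*}

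\begin{lemma}\label{lem:prod}
Let $R$ be polynomial, and let $y=k^\top z$ and $y'=k'^\top z$ have polynomial height. For every complex $\alpha$ with $|\alpha|\le1$,
\[\re\alpha\big(E\lf yE\lf{y'}-E\lf{y+y'}\big)\lesssim C\frac{\log\nu+|k|^2+|k'|^2}{R}.\]
\end{lemma}
\begin{proof}
Let $h_j$ be the hat functions of the knots $j\delta\in[-R^2,R^2]$. Set $D_j(v)\coloneqq E(j\delta)E(v)-E(v+j\delta)$. Since $\sum_jh_j=1$ and $E=\sum_jE(j\delta)h_j$, the expression in parentheses equals
\begin{equation}\label{eq:split}
\sum_jh_j\lf yD_j\lf{y'}+\sum_jh_j\lf y\big(E\lf{y'+j\delta}-E\lf{y'+y}\big).
\end{equation}

\step{First sum} We have $|D_j|\le2$, and $D_j(v)=0$ when both $|j\delta|$ and $|v|$ are at most $R/2$. Thus $|D_j|\le(8/R)\dz_{R/4}$ for $|j\delta|\le R/2$. Also, $\sum_{|j\delta|>R/2}h_j\le(4/R)\dz_{R/4}$. By Lemma~\ref{lem:basic}(i) and (iv), the contribution of the first sum is bounded, in the order $\le_2$, by
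\[\frac8R\big(\dz_{R/4}\lf y+\dz_{R/4}\lf{y'}\big)\le_2\frac{32}{R^2}(y^2+y'^2).\]

\step{Second sum} By Lemma~\ref{lem:basic}(ii), its contribution is bounded by
\[(2R+2)\sum_jh_j\lf y\abs\lf{y-j\delta}.\]
Let $\tau_j^\pm$ be the knots adjacent to $j\delta$, with $j\delta$ itself in place of a missing neighbor. Then
\[|v-j\delta|\le\delta+r(v-\tau_j^+)+r(\tau_j^--v).\]
For $j=0$, the term $\delta$ can be replaced by $\delta\gamma_\delta(v)$. By Lemma~\ref{lem:basic}(iii), the products of $h_j\lf y$ with the two ramps are $\le_20$. The exceptions are the two outermost products, whose sum is $\le_2\dz_{R^2}\lf y$. Since $\sum_{j\ne0}h_j=\gamma_\delta$, we obtain
\[\sum_jh_j\lf y\abs\lf{y-j\delta}\le_22\delta\gamma_\delta\lf y+y^2/R^2.\]
The result now follows from Lemma~\ref{lem:cost} and $y^2\le_2|k|^2|z|^2$.
\end{proof}

A \emph{ridge sum} is an expression $f=\sum_l\phi_l(y_l)$, where the $y_l$ are linear functions of $z$ and the $\phi_l$ are real PL functions with $\phi_l(0)=0$. Its \emph{lift} is $\lf f\coloneqq\sum_l\phi_l\lf{y_l}$. The ridge sum is \emph{polynomial} if the number of terms, each $\Var\phi_l$, and the heights of the $y_l$ and of the knots are polynomial.

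We recall the properties of Fej\'er means that we need; see \cite{Katz}, applied coordinatewise. Let $g$ be $\Lambda$-Lipschitz and $2\pi T$-periodic in each variable. Its Fej\'er mean of order $D$ is a $\Lambda$-Lipschitz trigonometric polynomial with frequencies $k/T$, where $k$ is an integer vector with $|k|_\infty\le D$. Its coefficients are bounded by $\sup|g|$, and it lies within $C\Lambda TD^{-1/2}$ of $g$.

We also use the wave $\varpi_T(v)\coloneqq T\arcsin(\sin(v/T))$. It is $2\pi T$-periodic, $1$-Lipschitz, and equal to $v$ on $[-T,T]$.

\begin{proposition}\label{prop:pos}
If a polynomial ridge sum satisfies $f\ge-1/\nu$ on $\R^p$, then $-\lf f\lesssim C(\log\nu)/\nu$.
\end{proposition}
\begin{proof}
\step{Reduction to integer directions} Round the coefficients of each $y_l$ to $q^{-1}\Z$, where $q\ge\nu\sum_l\Var\phi_l$ is a polynomial integer. Call the result $\tilde y_l$, and let
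\[f_1\coloneqq\sum_l\phi_l(\tilde y_l)+|z|_1/\nu.\]
Then $f_1\ge f$. Lemma~\ref{lem:basic}(ii) and \eqref{eq:chain} give $\lf{f_1}\le_1\lf f+2\omega/\nu$. By Lemma~\ref{lem:cost}, it suffices to treat $f_1$. After rescaling the $\phi_l$ and discarding zero directions, we may thus assume $y_l=k_l^\top z$ with $k_l\in\Z^p\setminus\{0\}$.

Append $p$ terms with $\phi_l=0$ and directions $z_1,\dots,z_p$. Let $\Lambda$ be a polynomial integer that bounds the number of terms, every $|k_l|_1$, and $\sum_l|k_l|_1\Var\phi_l$. Put
\[\eta\coloneqq1/(\nu\Lambda),\qquad T'\coloneqq\nu\Lambda^4,\qquad T\coloneqq2\Lambda T'.\]

\step{A nonnegative trigonometric polynomial} For the original terms, let $\phi_l^\circ\coloneqq\phi_l\circ\varpi_T$. For the appended terms, let $\phi_l^\circ$ be the periodic extension of $2\Lambda\dz_{T'}$ from $[-\pi T,\pi T]$. Each $\phi_l^\circ$ is $2\Lambda$-Lipschitz and agrees with $\phi_l$ on $[-T',T']$.

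We claim that $\sum_l\phi_l^\circ(y_l)\ge-1/\nu$. By periodicity, assume $|z|_\infty\le\pi T$. If $|z|_\infty\le2T'$, the sum is at least $f(z)$. Otherwise, the original terms contribute at least $-\Lambda|z|_\infty$ and the appended terms at least $\Lambda|z|_\infty$. This proves the claim.

Take a Fej\'er mean of $\phi_l^\circ$ and subtract its value at zero. This gives
\[\tilde\phi_l(v)=\sum_jc_{l,j}(e^{\mathrm ijv/T}-1),\]
and a polynomial order ensures $|\tilde\phi_l-\phi_l^\circ|\le\eta$. Hence
\[Q(z)\coloneqq\frac2\nu+\sum_l\tilde\phi_l(y_l)=\sum_{k\in\Z^p}c_ke^{\mathrm ik^\top z/T}\]
is nonnegative, and $Q(0)=2/\nu$. Let $D$ and $\Sigma$ be polynomial integers such that $D$ bounds the degrees of $Q$ and of the $\tilde\phi_l$, and $\Sigma$ bounds $\sum|c_k|$ and $\sum|c_{l,j}|$.

\step{The Toeplitz inequality} Let $J\coloneqq\nu\Sigma D$ and $\mathcal I\coloneqq\{1,\dots,J\}^p$. Take a polynomial even integer $R\ge\nu\Sigma J^2$ with $\Sigma R^{-4}\le\eta$. Set $G_k\coloneqq E\lf{k^\top z/T}-1$. By Lemma~\ref{lem:cost}(ii),
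\begin{equation}\label{eq:G}
\re(\alpha G_k)\lesssim C|\alpha|\log\nu\qquad(|k|_\infty\le J).
\end{equation}
Since $Q\ge0$, the Hermitian matrix $(c_{k-k'})_{k,k'\in\mathcal I}$ is positive semidefinite. Therefore
\begin{align}
0&\le_2J^{-p}\sum_{k,k'\in\mathcal I}c_{k-k'}G_k\overline{G_{k'}}\nonumber\\
&=\sum_kw_kc_kG_k-2J^{-p}\re\sum_{k\in\mathcal I}b_kG_k+\mathcal E.\label{eq:toep}
\end{align}
Here $w_k\coloneqq\prod_i(1-|k_i|/J)$ and $b_k\coloneqq\sum_{k'\in\mathcal I}c_{k-k'}$. The term $\mathcal E$ is the error made in replacing $G_k\overline{G_{k'}}$ by $G_{k-k'}-G_k-G_{-k'}$.

Each individual error has the form treated in Lemma~\ref{lem:prod}, and $J^{-p}\sum_{k,k'}|c_{k-k'}|\le\Sigma$. Thus $\mathcal E\lesssim C(\log\nu)/\nu$. Next, $|1-w_k|\le pD/J$ whenever $c_k\ne0$. Also, $|b_k|\le\Sigma$, and $b_k=Q(0)=2/\nu$ for all but a fraction $2pD/J$ of the indices in $\mathcal I$. Consequently, \eqref{eq:G} and \eqref{eq:toep} give
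\begin{equation}\label{eq:liftQ}
-\sum_kc_kG_k\lesssim C(\log\nu)/\nu.
\end{equation}

\step{Comparison with $f$} We have $\sum_kc_kG_k=\sum_l\psi_l\lf{y_l}$, where
\[\psi_l(v)\coloneqq\sum_jc_{l,j}\big(E(jv/T)-1\big).\]
Note that $RT/D\ge\max\{T',2\Sigma\}$. For $|v|\le RT/D$, we have $|\psi_l-\tilde\phi_l|\le\eta$. For larger $|v|$, we have $|\psi_l(v)|\le2\Sigma\le|v|$. Hence $|\psi_l-\phi_l|$ is at most $2\eta$ on $[-T',T']$, and at most $C\Lambda|v|$ elsewhere.

Moreover, $\psi_l-\phi_l$ vanishes at zero and has a polynomial Lipschitz constant. So, for some polynomial integer $1/\rho$,
\[\psi_l-\phi_l\le2\eta\gamma_\rho+C\Lambda\dz_{T'/2}\qquad\text{on }\R.\]
Lemmas~\ref{lem:basic} and~\ref{lem:cost} give
\[\psi_l\lf{y_l}-\phi_l\lf{y_l}\lesssim C\eta\log\nu+C\Lambda^3/T'.\]
Sum over the at most $\Lambda$ terms and add \eqref{eq:liftQ}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
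\step{Proof of (iii)$\implies$(ii)$\implies$(i)} The first implication is immediate. For the second, evaluate \eqref{eq:LMI} along a solution, with $\lf a=r(a)$. This gives $V(z_{k+1})-V(z_k)\le-|x_k|^2$, so Proposition~\ref{prop:suff} applies.

\step{Proof of (i)$\implies$(iii) and of the size bound} By Proposition~\ref{prop:margin}, it suffices to prove the last assertion of the theorem. Let $\nu$ be the maximum of $\lceil1/\varepsilon\rceil$ and a sufficiently large integer constant. Take $W_0$ and $\Lambda_0$ from Lemma~\ref{lem:conv}.

We first approximate $W_0$ by a ridge sum. Let $T\coloneqq\lceil\nu\Lambda_0\rceil$, and apply $\varpi_T$ componentwise. Then $|W_0(\varpi_T(x))-W_0(x)|\le|x|_1/\nu$. Take a Fej\'er mean $\sum_kc_ke^{\mathrm ik^\top x/T}$ of $W_0\circ\varpi_T$, of polynomial order $D$ and with error at most $1/(4\nu)$. Put $\Sigma\coloneqq\sum|c_k|$ and
\[W(x)\coloneqq\sum_k\re\big[c_k(E(k^\top x/T)-1)\big].\]
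Choose $R$ polynomial with $\Sigma R^{-4}\le1/(2\nu)$ and $RT/D\ge2\nu\Sigma$. Treating $|x|_1\le RT/D$ and its complement separately, we obtain
\[|W(x)-W_0(x)+W_0(0)|\le(1+2|x|_1)/\nu.\]
By \eqref{eq:W0}, the polynomial ridge sum
\[f\coloneqq W(x)-W(Ax+Bs)-\sigma+\Lambda_0\Pi(z)+C|z|_1/\nu\]
satisfies $f\ge-2/\nu$ on $\R^p$. Each ramp in $\Pi$ vanishes at $z=0$ because $d<0$. The lift of $W$ has the form \eqref{eq:V}. Hence Proposition~\ref{prop:pos}, applied to $f/2$, and Lemma~\ref{lem:cost} give
\begin{equation}\label{eq:almost}
\sigma-\Lambda_0\lf\Pi\lesssim C(\log\nu)/\nu.
\end{equation}

We next remove $\lf\Pi$. Since $\lf{-s_i}=\lf{s_i-1}=0$, it is the sum over $i$ of
\[\ell_1\coloneqq\lf{u_i}+s_i-\lf{u_i+s_i},\qquad\ell_2\coloneqq\lf{u_i}-\lf{u_i+s_i-1}.\]
By \eqref{eq:rows}, in the order $\le_1$, both are nonnegative, $\ell_1$ is bounded by $s_i$ and by $\lf{-u_i}$, and $\ell_2$ is bounded by $1-s_i$ and by $\lf{u_i}$. So \eqref{eq:compl} and \eqref{eq:chi} give
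\begin{equation}\label{eq:null}
\ell^2\le_20,\qquad(1-\chi_i)\ell\le_20
\end{equation}
for $\ell\in\{\ell_1,\ell_2\}$. For every $\eta>0$, it follows that
\[\ell\le_2\chi_i\ell\le_2\eta\chi_i^2+\ell^2/(4\eta)\le_2\eta\chi_i.\]
Taking $\eta=1/(\nu\Lambda_0)$ and using \eqref{eq:almost}, we get $\sigma\lesssim C(\log\nu)/\nu$.

Finally, let $P_0-A^\top P_0A=3I$ and $V_0\coloneqq x^\top P_0x$. Completing squares and using $|s|^2\le_2\sigma$, we find
\[2|x|^2\le_2V_0-V_0^++C\sigma.\]
Thus $2|x|^2\lesssim C(\log\nu)/\nu$, and the right-hand side is at most $1$ for large $\nu$. This is \eqref{eq:LMI}. All channels used are multiples of members of $\cA_N$ for a polynomial $N$, which proves the size bound.
\end{proof}

Let $\mathbf S_{\mathrm b}$ be defined as $\mathbf S$, with $\{0,1\}$ in place of $[0,1]$. Its graph is the closure of the graph of the single-valued step. The corresponding inclusion still contains the Krasovskii regularization \cite[Chapter~4]{GST} of the single-valued loop, but it excludes fractional inputs.

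\begin{corollary}\label{cor:bin}
Theorem~\ref{thm:main} remains true if $\mathbf S$ is replaced by $\mathbf S_{\mathrm b}$ in \eqref{eq:sys} and \eqref{eq:pert}, and the products $s_i(1-s_i)$ are added to \eqref{eq:compl}.
\end{corollary}
\begin{proof}
Propositions~\ref{prop:margin} and~\ref{prop:suff} are unchanged. Add $\sum_i[r(s_i)-2r(s_i-\frac12)+r(s_i-1)]$ to $\Pi$. Then \eqref{eq:dist}, and hence Lemma~\ref{lem:conv}, hold for $\mathbf S_{\mathrm b}$. Each new term has lift $\ell=s_i-2\lf{s_i-\frac12}$. In the order $\le_1$, it is nonnegative and bounded by both $s_i$ and $1-s_i$. It therefore satisfies \eqref{eq:null}, and the proof concludes as before.
\end{proof}

\begin{remark}
The exponent $c$ produced by the proof is large, and we do not claim that $\cA_N$ is more economical than a state-space grid. Theorem~\ref{thm:main} establishes that the constraints \eqref{eq:rows} and \eqref{eq:compl} are complete for stability. Any set $\cA$ gives a valid test, and small sets can suffice, as the next section shows.
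\end{remark}

\section{Examples}\label{sec:ex}
Both examples are treated analytically.

\begin{example}[The role of the triangle inequality]
For a gain $g>0$, consider
\begin{equation}\label{eq:ex}
x_1^+=s,\qquad x_2^+=s-x_1,\qquad s\in\mathbf S(gx_2-1).
\end{equation}

\step{Two virtual channels certify every $g>0$} Take $\cA=\{x_1,x_2\}$. Let $\chi\coloneqq\lf{gx_2}-\lf u$ and $\ell\coloneqq\lf{-x_1}$, so that $\ell^+=0$. The triangle inequality gives
\[\chi^+\le_1g\lf{s-x_1}\le_1g(s+\ell).\]
By \eqref{eq:chi}, $(1-\chi)\chi^+\le_2g\ell$. Hence
\[(\chi-\chi^+)^2\le_2\chi+\chi^+-2\chi\chi^+\le_2\chi-\chi^++2g\ell.\]
We also have
\begin{align*}
\chi^+(gx_2^+-\chi^+)&=\chi^+\big(\lf{u^+}-\lf{-gx_2^+}\big),\\
\chi^2-s^2&=(\chi-s)^2+2s(1-s)-2s(1-\chi).
\end{align*}
Both expressions are $\ge_20$, by Lemma~\ref{lem:basic}(iii) and \eqref{eq:chi}. Now let
\[V\coloneqq g\chi(g-x_1)+\chi^2+2g^3\ell+\tfrac34x_1^2+\tfrac18x_2^2.\]
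Using $s=x_1+x_2^+$, we obtain
\begin{align*}
V-V^+&\ge_2g^2(\chi-\chi^+)^2-g(\chi-\chi^+)x_1+s^2\\
&\quad+\tfrac34(x_1^2-s^2)+\tfrac18\big(x_2^2-(s-x_1)^2\big)\\
&\ge_2\tfrac14x_1^2+\tfrac18x_2^2.
\end{align*}
Thus $8V$ solves \eqref{eq:LMI}. Since $A$ is nilpotent, the origin is GES for every $g>0$.

\step{Without the triangle inequality, no $g\ge2$ is certified} Delete the rows \eqref{eq:tri} in which the linear parts of $a$ and $b$ are linearly independent. We claim that \eqref{eq:LMI} is then infeasible for every $g\ge2$ and every $\cA$. By Remark~\ref{rem:FV}, the conditions of \cite[Theorem~3]{FV} are infeasible as well.

The argument uses the known fact that trace inner products of positive semidefinite matrices are nonnegative, so that such matrices satisfy relaxations of this type; compare \cite{LP}. Let
\[Y_k\coloneqq\begin{bmatrix}\cos\frac{k\pi}3&\sin\frac{k\pi}3\\[2pt]\sin\frac{k\pi}3&-\cos\frac{k\pi}3\end{bmatrix},\qquad S_k\coloneqq\frac{I+Y_k}2.\]
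Each $S_k$ is an orthogonal projector, and $Y_{k+1}=Y_k-Y_{k-1}$. Therefore $X_{1,k}\coloneqq S_{k-1}$ and $X_{2,k}\coloneqq Y_k/2$ satisfy the two linear equations in \eqref{eq:ex}, with period six. The matrix $U_k\coloneqq gX_{2,k}-I$ equals
\[(g/2-1)S_k-(g/2+1)(I-S_k).\]
Let $r$ act on symmetric matrices through their eigenvalues. For $g\ge2$, we have $r(-U_k)S_k=0$ and $r(U_k)(I-S_k)=0$.

Substitute $(I,X_{1,k},X_{2,k},S_k,S_{k+1})$ for $(1,x_1,x_2,s,s')$, and the matrix $r(a)$ for each $\lf a$. This respects \eqref{eq:conv}, and all products \eqref{eq:compl} vanish. Every remaining row of $F$ becomes a nonnegative function of a single symmetric matrix, so it is positive semidefinite.

Apply \eqref{eq:LMI} to each of the four scalar entries of this matrix-valued $\theta$, and add the results. We get
\[v_{k+1}-v_k+\operatorname{tr}(X_{1,k}^2+X_{2,k}^2)\le0,\]
where $v_k\coloneqq\sum_{i,j}P_{ij}\operatorname{tr}(\xi_{k,i}\xi_{k,j})$. Summing over one period gives a contradiction. The same substitution applies if $\theta$ and $V$ are extended over any finite horizon.
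\end{example}

\begin{example}[Binary inputs]
Consider
\[x^+=\tfrac12x+s_1-s_2,\qquad u=(x-0.16,\ x-0.24).\]
With $\mathbf S$, the point $x=0.16$ with $s=(0.08,0)$ is an equilibrium. No test based on \eqref{eq:sys} can therefore certify this loop.

With $\mathbf S_{\mathrm b}$, the input $s_1-s_2$ is either $0$ or $1$, and it can equal $1$ only for $x\in[0.16,0.24]$. After such a step, the state visits $[1.08,1.12]$, $[0.54,0.56]$, $[0.27,0.28]$ and $[0.135,0.14]$, and then continues to halve. The input thus acts at most once, and it multiplies the state by a bounded factor. The origin is GES, and Corollary~\ref{cor:bin} guarantees a certificate.
\end{example}

\section{Conclusion}
For linear systems with set-valued step feedback, virtual ramps and triangle inequalities turn the sufficient conditions of \cite{FV} into a necessary and sufficient one. It consists of Schur stability of the plant and a one-step LMI with degree-two multipliers. For fixed dimensions and bounds on the data, the size of the LMI is polynomial in the inverse margin. A matrix-valued periodic solution shows that virtual ramps and longer horizons cannot replace the triangle inequalities.

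Exactness has been proved for the two regularized models. For the single-valued loop, we have shown only sufficiency. The best exponent in the size bound remains to be determined, as does a procedure for selecting a small set of virtual channels.

\begin{thebibliography}{99}
\bibitem{PG} J.~A. Primbs and M.~Giannelli, ``Kuhn-Tucker-based stability conditions for systems with saturation,'' \emph{IEEE Trans. Autom. Control}, vol.~46, no.~10, pp.~1643--1647, 2001.
\bibitem{FV} F.~Ferrante and G.~Valmorbida, ``Stability analysis of a class of discontinuous discrete-time systems,'' \emph{IEEE Control Syst. Lett.}, doi:10.1109/LCSYS.2022.3183937; arXiv:2208.05802, 2022.
\bibitem{GVG} L.~B. Groff, G.~Valmorbida, and J.~M. Gomes da Silva Jr., ``Stability analysis of piecewise affine discrete-time systems,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2019.
\bibitem{CPS} M.~K. Camlibel, J.-S. Pang, and J.~Shen, ``Lyapunov stability of complementarity and extended systems,'' \emph{SIAM J. Optim.}, vol.~17, no.~4, pp.~1056--1101, 2007.
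\bibitem{AFMP} A.~Aydinoglu, M.~Fazlyab, M.~Morari, and M.~Posa, ``Stability analysis of complementarity systems with neural network controllers,'' arXiv:2011.07626, 2020.
\bibitem{NHDS} S.~Vahedi Noori, B.~Hu, G.~Dullerud, and P.~Seiler, ``Integral quadratic constraints for repeated ReLU,'' arXiv:2603.17137, 2026.
\bibitem{RL} A.~U. Raghunathan and J.~T. Linderoth, ``Stability analysis of discrete-time linear complementarity systems,'' arXiv:2012.13287, 2020.
\bibitem{Korda} M.~Korda, ``Stability and performance verification of dynamical systems controlled by neural networks: algorithms and complexity,'' arXiv:2102.02273, 2021.
\bibitem{GGLW} R.~Geiselhart, R.~H. Gielen, M.~Lazar, and F.~R. Wirth, ``An alternative converse Lyapunov theorem for discrete-time systems,'' \emph{Syst. Control Lett.}, vol.~70, 2014.
\bibitem{ML} S.~Mirzazad-Barijough and J.-W. Lee, ``Finite-state simulations and bisimulations for discrete-time piecewise affine systems,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2011.
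\bibitem{PD} G.~Pola and M.~D. Di Benedetto, ``Symbolic models and control of discrete-time piecewise affine systems: an approximate simulation approach,'' arXiv:1202.1372, 2012.
\bibitem{Katz} Y.~Katznelson, \emph{An Introduction to Harmonic Analysis}, 3rd ed. Cambridge University Press, 2004.
\bibitem{Pinkus} A.~Pinkus, \emph{Ridge Functions}. Cambridge University Press, 2015.
\bibitem{Willems} J.~C. Willems, ``Dissipative dynamical systems, part I: General theory,'' \emph{Arch. Ration. Mech. Anal.}, vol.~45, pp.~321--351, 1972.
\bibitem{SA} H.~D. Sherali and W.~P. Adams, ``A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems,'' \emph{SIAM J. Discrete Math.}, vol.~3, no.~3, pp.~411--430, 1990.
\bibitem{GST} R.~Goebel, R.~G. Sanfelice, and A.~R. Teel, \emph{Hybrid Dynamical Systems: Modeling, Stability, and Robustness}. Princeton University Press, 2012.
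\bibitem{LP} M.~Laurent and T.~Piovesan, ``Conic approach to quantum graph parameters using linear optimization over the completely positive semidefinite cone,'' \emph{SIAM J. Optim.}, vol.~25, no.~4, 2015.
\end{thebibliography}
\end{document}
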